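# Efficiency Bounds for Inference on Dose-Response Curves Without Treatment Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

When a continuous treatment is a deterministic function of the covariates, additive confounding does not identify the dose-response curve. Zhang, Chen and Giessing bound the curve and its derivative in this case by restricting the size or the gradient of the confounding effect. We determine how closely a valid confidence bound can approach their population bounds. We assume $d\ge2$ covariates with a continuous positive density, a Lipschitz curve, and Gaussian errors of known variance. Performance is measured at any fixed smooth truth whose bound is attained at interior points in a nondegenerate way.

Under the gradient restriction, every valid upper confidence bound for a dose contrast has median excess at least $\{C^*+o(1)\}n^{-2/(d+5)}$ over the sharp bound, with $C^*$ explicit. For $d=2,3$, one procedure attains this constant at all such truths and is valid in finite samples given the covariates. For $d\ge4$, validity given the covariates costs a power of $n$: the optimal order becomes $n^{-4/(4d+3)}$. With a known design and only asymptotic unconditional validity, the constant $C^*$ is attained in every dimension. We also find the exact constant under the size restriction, for a large enough Lipschitz bound on the curve. No change of regime occurs there.

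**Keywords:** Continuous treatment; positivity; partial identification; honest inference; spatial confounding.

## 1 Introduction

The dose-response curve $m(t)=\mathbb E[Y(t)]$ gives the mean outcome when everyone receives treatment level $t$. Zhang et al. (2024) showed how to estimate it without the positivity condition. Their main example is the additive confounding model
$$Y=m(T)+\eta(S)+\epsilon,\qquad T=f(S)+E,\qquad S\in\mathbb R^d. \tag{1}$$
They estimate $\theta=m'$ from the treatment variation $E$ and then integrate.

In spatial studies there may be no such variation, since a location has only one long-run pollution level. For $E=0$, Zhang et al. give two population bounds. One bounds $m(t)$ when $\eta$ is bounded. The other bounds $\theta(t)$ when the partial derivatives of $\eta$ are bounded (their Section A.2). Each takes the most restrictive point on the level set $\{f=t\}$.

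Under the regularity conditions below, the first bound and the integral of the second are sharp. We ask how much of this sharpness can be certified from $n$ observations. We require coverage over the whole sensitivity model, and measure the distance from the confidence bound to the sharp bound at a fixed regular truth. Our contributions, for Gaussian errors and Lipschitz $m$, are as follows.

1. **Efficiency bound.** Under the gradient restriction, the median distance is at least $\{C^*+o(1)\}n^{-2/(d+5)}$ (Theorem 1(a)). This holds at each regular truth, even for a procedure designed for that truth. It is therefore not a worst-case statement, and superefficiency is impossible.
2. **A second obstruction for $d\ge4$.** If coverage must hold given the covariates, the distance is also at least of order $n^{-4/(4d+3)}$ (Theorem 1(b)). The cause is a shortage of sample pairs that line up with a coordinate axis.
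3. **Attainment.** A convex program that uses neither $f$ nor the covariate density attains $C^*$ for $d=2,3$ and the second rate for $d\ge4$. With a known design, a variant with asymptotic unconditional coverage attains $C^*$ for all $d\geq 2$ (Theorem 2).
4. **The size restriction.** For the bound on $m(t)$, and a large enough Lipschitz constant, the optimal order is $n^{-2/(d+5)}$ for all $d\ge2$, again with an exact constant (Theorem 3).

Thus the optimal conditional rate under the gradient restriction is $n^{-2/7}$ with two spatial coordinates. With ten covariates, the number in the case study of Zhang et al., it is $n^{-4/43}$.

### 1.1 Other Related Work

The link between confidence bounds over convex classes and a modulus of continuity is due to Donoho (1994), Cai and Low (2004), and Armstrong and Kolesár (2018). The last paper characterizes one-sided intervals that direct power at a given regression function. Our testing argument and our bias-aware linear bounds come from this theory. Related weighting methods appear in Imbens and Wager (2019) and Armstrong and Kolesár (2021). What is new here is the evaluation of the modulus for model (1), including its constant and its two regimes, and its attainment without knowledge of the truth.

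The bounds of Zhang et al. are intersection bounds in the sense of Chernozhukov et al. (2013). Rates governed by quadratic contact are known for conditional moment inequalities (Armstrong, 2015), and Theorem 3 is of that type. Theorems 1 and 2 differ because the inequalities involve derivatives and are integrated along an unknown curve. The use of close pairs and second-order U-statistics follows Robins et al. (2008) and Shen et al. (2020).

For spatial confounding, Huang (2026) studies identification through the roughness of the exposure, and Pan (2026) studies partial identification in additive risk models. Koo et al. (2026) use Lipschitz restrictions to bound the effects of modified treatment policies. We know of no earlier optimality theory for inference on the bounds considered here.

### 1.2 Notation

Let $\mathcal V=\{\pm e_1,\dots,\pm e_d\}$, and let $\partial_v$ be the derivative in direction $v$. We write $\mathrm{Lip}$ for the Lipschitz constant with respect to the $\ell_1$ norm $|\cdot|_1$. On a convex set, $\mathrm{Lip}(\eta)=\max_j\|\partial_j\eta\|_\infty$. Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. The unit ball of $\mathbb R^{d-1}$ has volume $\omega_{d-1}$. The constants $c,C>0$ may change between lines.

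## 2 Basic Setup and Identification

**Assumption A1** (Sampling model). The covariates $S_1,\dots,S_n$ are i.i.d. on $\mathcal S=[-1,1]^d$, $d\ge2$. Their law $\mathrm P_S$ has a continuous positive density $p$. We observe $S_i$, $T_i=f(S_i)$ with $f\in C^4$, and $Y_i=m(T_i)+\eta(S_i)+\epsilon_i$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$, independent of the covariates, and $\sigma$ is known.

The target is the contrast $\Delta(m)=m(b)-m(a)$ for fixed $a<b$. The sensitivity model is
$$\Theta=\{(m,\eta):\ \mathrm{Lip}(m)\le M,\ \mathrm{Lip}(\eta)\le\rho\}.$$
The condition on $\eta$ is the gradient restriction of Zhang et al. (their Assumption A8). Some condition on $m$ is needed, because no $T_i$ equals $a$ or $b$. The value of $M$ will not enter $C^*$.

An upper confidence bound $\widehat U$ is *conditionally honest* if
$$\mathrm P_{m,\eta}\{\widehat U\ge\Delta(m)\mid S_1,\dots,S_n\}\ge1-\alpha$$
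for every design and every $(m,\eta)\in\Theta$. It is *marginally honest* if $\liminf_n\inf_\Theta\mathrm P_{m,\eta}\{\widehat U\ge\Delta(m)\}\ge1-\alpha$ for the given $f$ and $p$. The first property implies the second.

### 2.1 The Sharp Bound

Let $(m_0,\eta_0)\in\Theta$ be the truth and $g_0=m_0\circ f+\eta_0$ its regression function. Since $\partial_v\eta_0\ge-\rho$, we have the derivative bound of Zhang et al.:
$$m_0'(t)\le\bar\theta(t):=\inf\big\{u_v(s):f(s)=t,\ v\in\mathcal V,\ \partial_vf(s)>0\big\},\qquad u_v=\frac{\partial_vg_0+\rho}{\partial_vf}. \tag{2}$$

Near a point where $\partial_vf>0$, we use the chart $(t,y)$. Here $t=f(s)$, and $y\in\mathbb R^{d-1}$ lists the coordinates of $s$ orthogonal to $v$. In this chart $\partial_t=(\partial_vf)^{-1}\partial_v$, and we write $u(t,y)$ for $u_v$.

**Assumption A2** (Regular truth). The functions $m_0,\eta_0$ are $C^4$, and $\mathrm{Lip}(\eta_0)<\rho$. The interval $[a,b]$ splits into finitely many closed pieces $I$. Each has a direction $v$ and a continuous curve $s^*:I\to\operatorname{int}\mathcal S$ with $f(s^*(t))=t$ and $\partial_vf(s^*(t))>0$. Writing $s^*(t)=(t,\gamma(t))$ in the chart, the following hold.

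- (a) $u_v(s^*(t))=\bar\theta(t)<M$ on $I$. For $t$ in the interior of $I$, no other pair $(s,v)$ attains the infimum in (2).
- (b) $H(t)=\nabla_y^2u(t,\gamma(t))$ is positive definite on $I$.
- (c) On at least one piece, $\gamma$ is not constant.

The chart is valid on a neighborhood of each compact curve $s^*(I)$. By the implicit function theorem, $\gamma$ is $C^2$ and $H$ is $C^1$. Part (c) says that the curve does not always run parallel to $v$. The minimizing point and direction may jump between pieces.

**Proposition 1** (Sharpness). *Under A1 and A2,*
$$\max\{\Delta(m):(m,\eta)\in\Theta,\ m\circ f+\eta=g_0\}=\bar\Delta:=\int_a^b\bar\theta(t)\,dt.$$

Lower endpoints are treated by changing the sign of $Y$. All proofs are in the Appendix.

**Example.** Let $p$ be uniform, $m_0=\eta_0=0$, $M>\rho$ and $-1<a<b<1$. For $0<\kappa\le1/(d+2)$, take
$$f(s)=s_1-\kappa\Big\{\tfrac16(s_1-s_2)^3+\tfrac12s_1\textstyle\sum_{j\ge3}s_j^2\Big\}.$$
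Then $\partial_vf\le1$, with equality only for $v=e_1$ and $s=(t,t,0,\dots,0)$. Assumption A2 holds with $\bar\theta=\rho$, $\gamma(t)=(t,0,\dots,0)$ and $H=\rho\kappa I_{d-1}$. Our lower bounds therefore apply even when the exposure is a known cubic and the outcome is pure noise.

## 3 Methodology

**Pilot fit.** We use $n_1=\lceil n/\log n\rceil$ observations to regress $Y$ on $S$. The fit $\widetilde g$ is by least squares on tensor-product splines of degree four with mesh $\hbar\asymp(\log n_1/n_1)^{1/(d+8)}$.

Two known facts apply to a density bounded above and below on a cube. The empirical spline projection has bounded sup-norm operator norm with probability tending to one (Huang, 2003). The projection of the errors has sup norm $O_P(\{\log n_1/(n_1\hbar^d)\}^{1/2})$ (Chen and Christensen, 2015). Neither fact involves the regression function $g$. Spline approximation and Markov's inequality for polynomials then give
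$$\|\widetilde g-g\|_\infty=O_P(\hbar)\ \text{ uniformly over }\Theta,\qquad \|\widetilde g-g_0\|_\infty+\mathrm{Lip}(\widetilde g-g_0)=O_P(\hbar^3)\ \text{ at a truth }g_0\in C^4. \tag{3}$$
Because $d\ge2$, we have $\hbar^3\log n=o(n^{-2/(d+5)})$.

**Confidence bound.** For weights $w$ on the remaining observations with $\sum_iw_i=0$, define
$$B_T(w)=\int\Big|\mathbb 1_{(a,b)}(t)-\sum_iw_i\mathbb 1\{T_i>t\}\Big|\,dt,\qquad B_S(w)=\sup_{\mathrm{Lip}(\eta)\le1}\sum_iw_i\eta(S_i),$$
$$R(w;g)=\sum_iw_ig(S_i)+MB_T(w)+\rho B_S(w)+z\sigma\|w\|_2 .$$
Let $\widehat w$ be the least-norm minimizer of the convex function $R(\cdot\,;\widetilde g)$ subject to $B_S(w)\le\log n$. It exists when the $S_i$ are distinct; otherwise set $\widehat w=0$. The proposed bound is
$$\widehat U_n=\sum_i\widehat w_iY_i+MB_T(\widehat w)+\rho B_S(\widehat w)+z\sigma\|\widehat w\|_2. \tag{4}$$

**Proposition 2** (Validity). *Under A1, $\widehat U_n$ is conditionally honest for every $n$, however poor the pilot fit.*

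## 4 Asymptotic Theory

### 4.1 Bounded Gradient of the Confounding Effect

Define
$$\Lambda(t)=\gamma'(t)^\top H(t)\gamma'(t)\,\sqrt{\det H(t)}\;\frac{\partial_vf(s^*(t))}{p(s^*(t))},\qquad A_d=\frac{48\sqrt3\;2^{(d-1)/2}\,\omega_{d-1}}{(d+1)(d+3)(d+5)},$$
$$C^*=\Big(\frac{z^2\sigma^2}{A_d}\Big)^{\frac2{d+5}}\Big(\int_a^b\Lambda(t)^{\frac2{d+3}}\,dt\Big)^{\frac{d+3}{d+5}}. \tag{5}$$
By A2(c), $C^*>0$. We write $\operatorname{med}_0$ for the median under the truth.

**Theorem 1** (Lower bounds). *Suppose that A1 and A2 hold. The bound $\widehat U$ may depend on $f$, $p$, $m_0$ and $\eta_0$.*

*(a) If $\widehat U$ is marginally honest, then $\liminf_n n^{2/(d+5)}\operatorname{med}_0(\widehat U-\bar\Delta)\ge C^*$.*

*(b) If $\widehat U$ is conditionally honest, then also $\liminf_n n^{4/(4d+3)}\operatorname{med}_0(\widehat U-\bar\Delta)>0$.*

**Theorem 2** (Attainment). *Suppose that A1 holds.*

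*(a) At every truth satisfying A2, the bound (4) satisfies*
$$\operatorname{med}_0(\widehat U_n-\bar\Delta)=\begin{cases}\{C^*+o(1)\}\,n^{-2/(d+5)},&d=2,3,\\[2pt] O\big(n^{-4/(4d+3)}\big),&d\ge4.\end{cases}$$

*(b) If $f$ and $p$ are known, then for every $d\ge2$ there is a marginally honest $\check U_n$ such that $n^{2/(d+5)}\operatorname{med}_0(\check U_n-\bar\Delta)\to C^*$ at every truth satisfying A2.*

**Remark 1** (The two exponents). To come within $h^2$ of $\bar\Delta$, one compares pairs of units inside a tube of radius $h$ around $s^*$. The units of a pair must differ in direction $v$. Since $v$ crosses the tube, they are at most of order $h$ apart, and their other coordinates must agree to order $h^3$. The tube holds about $nh^{d-1}$ units and $n^2h^{4d-3}$ such pairs. A standard error of order $h^2$ requires both counts to be at least of order $h^{-6}$. The second requirement is the stronger one exactly when $d\ge4$.

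**Remark 2** (Qualitative smoothness does not help). Every member of $\Theta$ is a uniform limit of $C^\infty$ members, and for fixed $n$ the coverage inequality passes to the limit. Theorem 1 therefore holds even if coverage is required only for infinitely differentiable $m$ and $\eta$.

### 4.2 Bounded Confounding Effect

Now take the target $m(t_0)$, and define honesty over
$$\Theta_1=\{(m,\eta):\ \mathrm{Lip}(m)\le M,\ \|\eta\|_\infty\le\rho_1,\ \mathbb E\eta(S)=0\}.$$
The upper bound of Zhang et al. is $\bar m(t_0)=\min_{f(s)=t_0}g_0(s)+\rho_1$.

**Assumption A3.** The truth lies in $\Theta_1$ and is $C^4$, with $\|\eta_0\|_\infty<\rho_1$ and $\mathrm P(T=t_0)=0$. The minimum defining $\bar m(t_0)$ is attained only at an interior point $s_0$, where $\partial_vf>0$ for some $v$. In the corresponding chart, $H_1=\nabla_y^2g_0(s_0)$ is positive definite.

Put
$$c_1=\frac{2^{(d+3)/2}\,\omega_{d-1}\,M\,p(s_0)}{(d+1)\{M^2-(\partial_tg_0(s_0))^2\}\sqrt{\det H_1}\;\partial_vf(s_0)},\qquad C_1^*=\Big\{\frac{(d+3)(d+5)z^2\sigma^2}{8c_1}\Big\}^{\frac2{d+5}}.$$

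**Theorem 3.** *Suppose that A1 and A3 hold, and that $M$ exceeds a constant depending on $f$, $p$, $\rho_1$ and the truth. Then $\bar m(t_0)$ is sharp, and every marginally honest bound satisfies*
$$\liminf_n n^{2/(d+5)}\operatorname{med}_0\{\widehat U-\bar m(t_0)\}\ge C_1^*.$$
*A conditionally honest bound that uses neither $f$, $p$ nor the truth attains this limit.*

## 5 Discussion

At regular truths the population bounds of Zhang et al. cannot be tightened, and Theorems 1–3 say how fast valid inference can approach them. Under the gradient restriction with $d\ge4$, conditioning on the covariates changes the exponent. This matters when the units are a fixed set of locations.

Three questions remain open. We have not found the constant for conditional honesty when $d\ge4$. In those dimensions we also do not know the best rate when marginal coverage must hold uniformly over an unknown density $p$; our results place it between the two rates above. Finally, A2 excludes minimizers on the boundary of $\mathcal S$, where we expect different exponents.

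## Appendix: Proofs

### A.1 Preliminaries and Proofs of Propositions 1 and 2

For a pair $(m,\eta)$, write $q=m\circ f+\eta-g_0$ and $\|q\|_n^2=\sum_iq(S_i)^2$.

**Testing.** Suppose that $\|q\|_n\le z'\sigma$ at a given design. By the Neyman–Pearson lemma, every event $\mathcal A$ satisfies
$$\mathrm P_0(\mathcal A\mid S_1,\dots,S_n)\le G\big(\mathrm P_{m,\eta}(\mathcal A\mid S_1,\dots,S_n)\big),\qquad G(x)=\Phi(\Phi^{-1}(x)+z'). \tag{6}$$
The function $G$ is increasing and concave, and $G(\alpha)<1/2$ if $z'<z$.

**Slack.** For $v'\in\mathcal V$, define the continuous function
$$\Gamma_{v'}=\rho+\partial_{v'}g_0-\bar\theta(f)\,\partial_{v'}f\qquad\text{on }f^{-1}[a,b].$$
By A2, $-M\le m_0'<\bar\theta<M$ on $[a,b]$. Where $\partial_{v'}f\le0$, we therefore have $\Gamma_{v'}\ge\rho-\mathrm{Lip}(\eta_0)>0$. Elsewhere $\Gamma_{v'}=\{u_{v'}-\bar\theta(f)\}\partial_{v'}f\ge0$.

Let $J$ be a compact subset of the interior of a piece with direction $v$. By A2(a,b) and compactness,
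$$\Gamma_{v'}\ge c\quad(v'\ne v),\qquad\Gamma_v(s)\ge c\,|s-s^*(f(s))|^2\qquad\text{on }f^{-1}(J). \tag{7}$$

For piecewise continuous $\delta$, let $m_\delta$ have derivative $\bar\theta+\delta$ on $[a,b]$ and $m_0'$ elsewhere. Let $q$ be Lipschitz and vanish off $f^{-1}[a,b]$, and set $\eta=g_0+q-m_\delta\circ f$. Then almost everywhere
$$\rho+\partial_{v'}\eta=\Gamma_{v'}+\partial_{v'}q-\delta(f)\,\partial_{v'}f\qquad\text{on }f^{-1}[a,b], \tag{8}$$
and $\rho+\partial_{v'}\eta=\rho+\partial_{v'}\eta_0>0$ elsewhere. The finitely many kinks of $m_\delta$ cause no difficulty, since the derivative of $f$ vanishes almost everywhere on a level set. The same remark applies along any segment. If (8) is nonnegative for all $v'$, then $\mathrm{Lip}(\eta)\le\rho$.

**Pair cost.** Put $\mathsf c(s,s')=g_0(s')-g_0(s)+\rho|s-s'|_1$. For nearby chart points $s=(t,y)$ and $s'=(t',y')$ with $t<t'$,
$$\mathsf c(s,s')=\int_t^{t'}u(r,y)\,dr+O(|y-y'|). \tag{9}$$

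*Proof of Proposition 1.* Taking $\delta=0$ and $q=0$ in (8) shows that $\bar\Delta$ is attained. Conversely, any $(m,\eta)\in\Theta$ with $q=0$ satisfies $m(t')-m(t)\le\mathsf c(s,s')$. Take $y=y'=\gamma(t)$ in (9) and let $t'\downarrow t$. This gives $m'\le\bar\theta$ almost everywhere on $[a,b]$. ∎

*Proof of Proposition 2.* If $\sum_iw_i=0$, then
$$\Delta(m)-\sum_iw_im(T_i)=\int m'(t)\Big[\mathbb 1_{(a,b)}(t)-\sum_iw_i\mathbb 1\{T_i>t\}\Big]dt.$$
Hence every $(m,\eta)\in\Theta$, with $g=m\circ f+\eta$, satisfies
$$\Delta(m)\le\sum_iw_ig(S_i)+MB_T(w)+\rho B_S(w). \tag{10}$$
Given the design and the pilot, $\sum_i\widehat w_i\epsilon_i$ is $\mathcal N(0,\sigma^2\|\widehat w\|_2^2)$. It is therefore at least $-z\sigma\|\widehat w\|_2$ with probability at least $1-\alpha$. ∎

### A.2 The Extremal Profile

One function produces both the least favorable alternative and the optimal weights. Fix $t$, and let $\varsigma=(\gamma'^\top H\gamma')^{1/2}$. For $x\in\mathbb R^{d-1}$ and $D\ge0$, put
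$$\xi=\gamma'^\top Hx/\varsigma,\qquad Q_D(x)=\big(D-\tfrac12x^\top Hx+\tfrac13\xi^2\big)_+.$$
If $\varsigma=0$, let $\xi$ be the first coordinate of $H^{1/2}x$. In either case $\xi^2\le x^\top Hx$, and
$$\gamma'\cdot\nabla\xi=\varsigma,\qquad\gamma'\cdot\nabla Q_D=-\varsigma\xi/3\quad\text{on }\{Q_D>0\}. \tag{11}$$

For $D>0$, rotate $H^{1/2}x$ so that its first coordinate is $\xi$, and write it as $(\sqrt{6D}\,r_1,\sqrt{2D}\,r_2,\dots,\sqrt{2D}\,r_{d-1})$. Then $Q_D=D(1-|r|^2)_+$. Polar coordinates give
$$\int(1-|r|^2)_+^2\,dr=\frac{8\omega_{d-1}}{(d+1)(d+3)},$$
and each $r_j^2$ has mean $1/(d+5)$ under the corresponding probability density. Therefore
$$\int\xi^2Q_D^2\,dx=\frac{A_dD^{(d+5)/2}}{\sqrt{\det H}}=\frac{6D}{d+5}\int Q_D^2\,dx. \tag{12}$$

For a probability density $k$ on $\mathbb R^{d-1}$, define
$$\mathsf b(t,k)=\int\tfrac12x^\top H(t)x\,k(x)\,dx,\qquad\mathsf v(t,k)=\frac{\partial_vf}{p}(s^*(t))\int\{\gamma'(t)\cdot\nabla k\}^2dx.$$
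The density $k_{t,D}\propto Q_D^2$ has compact support and a Lipschitz gradient. The calculations above give
$$\mathsf b(t,k_{t,D})=\frac{d+1}{d+5}\,D,\qquad\mathsf v(t,k_{t,D})=\frac{16\,\Lambda(t)}{(d+5)^2A_d}\,D^{-(d+1)/2}. \tag{13}$$

Finally, let $D_*(t)=\{z^2\sigma^2\Lambda(t)/(A_dC^*)\}^{2/(d+3)}$. By (5), with integrals over $\{\Lambda>0\}$,
$$\int D_*=C^*,\qquad A_d\int\frac{D_*^{(d+5)/2}}{\Lambda}=z^2\sigma^2,\qquad\frac1{A_d}\int\Lambda D_*^{-(d+1)/2}=\Big(\frac{C^*}{z\sigma}\Big)^2. \tag{14}$$

### A.3 Proof of Theorem 1(a)

Let $\mathcal O$ be the nonempty open set of $t$ that are interior to a piece and have $\Lambda(t)>0$.

**Lemma 1.** *Let $h=n^{-1/(d+5)}$ and $\varepsilon>0$. There are $z'<z$ and, for large $n$, nonrandom $(m,\eta)\in\Theta$ such that $\Delta(m)\ge\bar\Delta+(C^*-\varepsilon)h^2$ and $\mathrm P(\|q\|_n\le z'\sigma)\to1$.*

*Proof.* Fix a small $\tau>0$. Choose a $C^1$ function $D$ with compact support $J\subset\mathcal O$ such that $0\le D\le(1-\tau)D_*$ and $\int D\ge(1-2\tau)C^*$. With $x=y-\gamma(t)$, put
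$$\delta=h^2(D-\tau),\qquad q(t,y)=-\frac{\xi}{\varsigma}\,Q_{h^2D(t)}(x),$$
and extend $q$ by zero. It is supported where $t\in J$ and $|x|\le Ch$. Also $\|q\|_\infty=O(h^3)$ and $\mathrm{Lip}(q)=O(h^2)$. By (11), on $\{Q>0\}$,
$$\partial_tq=-\gamma'\cdot\nabla_xq+O(h^3)=h^2D-\tfrac12x^\top Hx+O(h^3). \tag{15}$$

We check that (8) is nonnegative for small $h$. Off $f^{-1}(J)$ it equals $\Gamma_{v'}+\tau h^2\partial_{v'}f$. This is nonnegative, because $\Gamma_{v'}\ge0$ everywhere and $\Gamma_{v'}\ge c$ where $\partial_{v'}f\le0$.

On $f^{-1}(J)$, the bounds (7) leave only the direction $v$ and an arbitrarily small fixed neighborhood of the curve. There, dividing by $\partial_vf$, we need
$$u-\bar\theta+\partial_tq\ge h^2(D-\tau).$$
Taylor's theorem gives $u-\bar\theta=\frac12x^\top Hx\,\{1+O(|x|)\}$. On $\{Q>0\}$, the left side is $h^2D+O(h^3)$ by (15). On $\{Q=0\}$, we have $\partial_tq=0$ almost everywhere and $\frac12x^\top Hx\ge h^2D$, which suffices in a small enough neighborhood. Since also $|m_\delta'|\le M$ for small $h$, the pair $(m_\delta,\eta)$ belongs to $\Theta$.

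In the chart, $S$ has density $p/\partial_vf$. By (12) and (14),
$$\mathbb E\|q\|_n^2\to A_d\int\frac{D^{(d+5)/2}}{\Lambda}<z^2\sigma^2.$$
The variance of $\|q\|_n^2$ is at most $\|q\|_\infty^2\,\mathbb E\|q\|_n^2\to0$. Finally, $\Delta(m_\delta)-\bar\Delta=h^2\{\int D-\tau(b-a)\}$. Taking $\tau$ small proves the lemma. ∎

Apply (6) to this alternative and the event $\{\widehat U<\Delta(m)\}$. Marginal honesty and Jensen's inequality give
$$\limsup_n\mathrm P_0\{\widehat U<\bar\Delta+(C^*-\varepsilon)h^2\}\le G(\alpha)<1/2.$$
This proves Theorem 1(a). ∎

### A.4 Proof of Theorem 1(b)

We raise the slope beyond $\bar\theta$ and then repair $\eta$ only at the sample points where this is necessary.

Fix $t_1\in\mathcal O$. Since $\gamma'(t_1)\ne0$, some coordinate $\chi$ of the map $s\mapsto y-\gamma(f(s))$ satisfies $|\partial_v\chi|\ge c$ on a small closed ball $\mathcal B$ around $s^*(t_1)$. We take $\mathcal B$ inside the chart, with $f(\mathcal B)\subset\mathcal O$. Choose a closed interval $J$ of positive length with $s^*(J)\subset\operatorname{int}\mathcal B$.

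Let $\delta=h^2\mathbb 1_J$ and $\eta^\circ=g_0-m_\delta\circ f$, and write $\Gamma^\circ_{v'}=\rho+\partial_{v'}\eta^\circ$. By (7) and (8), the following hold for small $h$.

- All $\Gamma_{v'}^\circ$ are nonnegative, except possibly $\Gamma_v^\circ$ on the tube $\mathcal N=\{s:f(s)\in J,\ |s-s^*(f(s))|\le Ch\}$.
- On $\mathcal B$, we have $\Gamma^\circ_{v'}\ge c$ for $v'\ne v$, and $\Gamma_v^\circ\ge c\chi^2-Ch^2$.

Call $(s,s')$ a *violating pair* if
$$L(s,s'):=\eta^\circ(s')-\eta^\circ(s)+\rho|s-s'|_1<0.$$
For such a pair, write $(s'-s)/|s'-s|_1=\sum_{v'}a_{v'}v'$ as a convex combination. Parametrize the segment from $s$ to $s'$ by $\ell_1$ length $\lambda$. Then $L(s,s')=\int F(\lambda)\,d\lambda$, where $F=\sum_{v'}a_{v'}\Gamma^\circ_{v'}$.

There is a point $\lambda_0$ with $F(\lambda_0)<0$, and it lies in $\mathcal N$. At this point the second property forces $1-a_v\le Ch^2$. Hence $\chi$ is monotone, with speed bounded below, on the part of the segment in $\mathcal B$. Since $|\chi|\le Ch$ at $\lambda_0$,
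$$F(\lambda)\ge c(\lambda-\lambda_0)^2-Ch^2\ \text{ in }\mathcal B,\qquad F\ge0\ \text{ outside }\mathcal B.$$
It follows that $L(s,s')\ge-Ch^3$. The tube stays a fixed distance from $\partial\mathcal B$, so the integral would be positive if the segment extended more than a large multiple of $h$ from $\lambda_0$.

Consequently, $s$ lies within $Ch$ of $s^*(J)$, and $|s-s'|_1\le Ch$. The coordinates orthogonal to $v$ differ by at most $(1-a_v)|s-s'|_1\le Ch^3$. The set of violating pairs thus has measure at most
$$Ch^{d-1}\cdot h\cdot h^{3(d-1)}=Ch^{4d-3}.$$

Given the design, define $\eta(s)=\min_i\{\eta^\circ(S_i)+\rho|s-S_i|_1\}$. Then $(m_\delta,\eta)\in\Theta$, and
$$q(S_i)=\min_jL(S_i,S_j)\in[-Ch^3,0].$$
This is zero unless some $(S_i,S_j)$ is a violating pair. Hence $\mathbb E\|q\|_n^2\le Cn^2h^{4d+3}$.

Take $h=c_0n^{-2/(4d+3)}$. Conditional honesty allows us to use (6), with $z'=z/2$, for this design-dependent alternative. Markov's inequality gives
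$$\mathrm P_0\{\widehat U<\bar\Delta+|J|h^2\}\le\Phi(-z/2)+Cc_0^{4d+3}.$$
The right side is below $1/2$ for small $c_0$. ∎

### A.5 Proof of Theorem 2

The second subsample has size $n\{1-o(1)\}$, so we denote its size by $n$ as well. We first construct weights that depend on the truth. They serve only as a comparison for $\widehat w$.

Let $\pi$ be a finite measure on $\{(s,s'):f(s)<f(s')\}$, with density $\varpi$ relative to $\mathrm P_S\otimes\mathrm P_S$. Let $\varphi$ be the $\mathrm P_S$-density of its second marginal minus its first marginal. For $i\ne j$, put $c_{ij}=\varpi(S_i,S_j)/\{n(n-1)\}$, and define
$$W(r)=\pi\{f(s)<r<f(s')\},\qquad\widehat W(r)=\sum_{i\ne j}c_{ij}\mathbb 1\{T_i<r<T_j\}.$$

**Lemma 2.** *Fix $\varepsilon>0$. For all small $h$ there is such a measure $\pi$ with the following properties, where constants may depend on $\varepsilon$.*

1. $\int\mathsf c\,d\pi+M\int|W-\mathbb 1_{(a,b)}|\le\bar\Delta+\big(\frac{d+1}{d+5}C^*+\varepsilon\big)h^2$, *and* $\int|s-s'|_1\,d\pi=O(1)$.
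2. $z\sigma(\mathbb E\varphi^2)^{1/2}\le\big(\frac4{d+5}C^*+\varepsilon\big)h^{-(d+1)/2}$, *and* $\|\varphi\|_\infty=O(h^{-(d+1)})$.
3. $\mathbb E\varpi(S_1,S_2)^2=O(h^{-(4d-1)})$.
4. *If $nh^{d+5}\ge1$ and $n^2h^{4d+3}\ge1$, then* $\mathbb E\int|\widehat W-W|=O(h^{5/2})$.

*Proof.* **Step 1: kernels.** Refine the partition in A2. On each new piece use a single kernel $k=k_{t,D_*(t)+\varepsilon'}$, where $t$ is its left endpoint. For fixed $\varepsilon'>0$, these kernels have uniformly bounded supports and gradients. So $\mathsf b(\cdot,k)$ and $\mathsf v(\cdot,k)$ are equicontinuous on each original piece. By (13) and (14), a small $\varepsilon'$ and a fine partition give
$$\int_a^b\mathsf b\,dt\le\frac{d+1}{d+5}C^*+\frac\varepsilon2,\qquad z\sigma\Big(\int_a^b\mathsf v\,dt\Big)^{1/2}\le\frac4{d+5}C^*+\frac\varepsilon2. \tag{16}$$
We keep this partition and these kernels fixed.

**Step 2: construction.** Fix a small $\tau>0$, put $\ell=\tau h$, and let
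$$\beta(t,t')=\frac{\mathbb 1\{\ell\le t'-t\le2\ell\}}{\ell\,(t'-t)}.$$
This density gives mass one to $\{t<r<t'\}$ for every $r$. Each piece $[a',b']$ contributes three components to $\pi$, which we describe in its chart.

- *Bulk.* Give $(t,t')$ the density $\beta$ restricted to $a'\le t<t'\le b'$. Draw $y$ from $K_t(y)=h^{-(d-1)}k(\{y-\gamma(t)\}/h)$. Draw $y'-y$ uniformly from a centered cube of side $\tau^2h^3$.
- *Left cap.* Draw $t'$ from the second marginal of $\beta$ restricted to $t<a'<t'$. This is a probability density bounded by $1/\ell$. Draw $t$ uniformly from $(a'-\tau h^2,a')$. Draw $y-\gamma(a')$ and $y'-y$ uniformly from centered cubes of sides $h^{2/3}$ and $\tau h^2$, respectively.
- *Right cap.* Use the mirror-image construction at $b'$.

The piece contributes exactly one to $W$ on $(a',b')$. Outside, it contributes at most one within distance $\tau h^2$, and zero beyond. Hence $\int|W-\mathbb 1_{(a,b)}|=O(\tau h^2)$. For fixed $\tau$, the construction gives the following bounds.

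| Component | Mass | Joint density | Marginal densities |
|---|---|---|---|
| Bulk | $O(h^{-1})$ | $O(h^{-(4d-2)})$ | $O(h^{-d})$ |
| Cap | $1$ | $O(h^{-(8d+1)/3})$ | $O(h^{-(2d+4)/3})$ |

For $d\ge2$ we have $(8d+1)/3\le4d-2$ and $(2d+4)/3<d+1$. This proves part 3 and the bound on $\|\varphi\|_\infty$. All pairs have length $O(h)$, so $\int|s-s'|_1d\pi=O(1)$.

**Step 3: cost.** Below, the constants in terms written with an explicit factor $\tau$ do not depend on $\tau$, once $h$ is small. For a bulk pair and $r\in[t,t']$,
$$u(r,y)-\bar\theta(r)=\tfrac12\{y-\gamma(t)\}^\top H(t)\{y-\gamma(t)\}+O(\tau h^2).$$
Since $\int\beta(t,t')(t'-t)\,dt'=1$, the total bulk excess over $\bar\theta$ is at most $h^2\int\mathsf b\,dt+O(\tau h^2)$. The remainder in (9) adds $O(\tau^2h^3/\ell)=O(\tau h^2)$.

For a cap, $u-\bar\theta=O(h^{4/3})$ over a length at most $2\ell$ inside the piece. The part outside the piece and the remainder in (9) cost $O(\tau h^2)$. Altogether,
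$$\int\mathsf c\,d\pi\le\bar\Delta+h^2\int\mathsf b\,dt+O(\tau h^2).$$
With (16), this proves part 1 for small $\tau$.

**Step 4: marginals.** Suppose that $t$ is more than $2\ell$ from all partition points. In the chart, the difference of the marginals has Lebesgue density
$$\frac1\ell\int_\ell^{2\ell}\frac{K_{t-\lambda}(y)-K_t(y)+O(\tau^2h^{3-d})}{\lambda}\,d\lambda=h^{-d}\Big[\gamma'(t)\cdot\nabla k\Big(\frac{y-\gamma(t)}h\Big)+O(\tau)\Big].$$
It is supported on $|y-\gamma(t)|\le Ch$. This region contributes at most $h^{-(d+1)}\{\int\mathsf v\,dt+O(\tau)+o(1)\}$ to $\mathbb E\varphi^2$.

Near the partition points, the bulk marginals are $O(h^{-d})$ on a set of volume $O(h^d)$. The cap marginals have mass one and density $o(h^{-(d+1)})$. Both contribute $o(h^{-(d+1)})$. With (16), this proves part 2.

**Step 5: fluctuation of $\widehat W$.** For each component, $\widehat W(r)$ is a U-statistic with a nonnegative kernel and mean at most one. By Hoeffding's variance formula, its variance is at most
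$$Cn^{-1}\,(\text{largest marginal density})+Cn^{-2}\,(\text{largest joint density}).$$
Under the conditions of part 4, this is $O(h^5)$ for a bulk component. For a cap it is $O(h^4)$, and it vanishes outside an interval of length $O(h)$. Integrating the standard deviations proves part 4. ∎

**From means to medians.** Suppose that $X_n=\mu_n+N_n$, where $\mu_n\le\{C_0+o_P(1)\}h^2$. Suppose also that $N_n$ is conditionally centered Gaussian with standard deviation $O_P(h^2)$. Then $\liminf_n\mathrm P(N_n\le\varepsilon h^2)>1/2$ for every $\varepsilon>0$, and so
$$\limsup_nh^{-2}\operatorname{med}(X_n)\le C_0. \tag{17}$$

*Proof of Theorem 2(a).* Let $h=\max\{n^{-1/(d+5)},n^{-2/(4d+3)}\}$, and put $w_i^\circ=\sum_{j\ne i}(c_{ji}-c_{ij})$. These weights sum to zero and satisfy
$$B_S(w^\circ)\le\sum_{i\ne j}c_{ij}|S_i-S_j|_1,\qquad B_T(w^\circ)=\int|\widehat W-\mathbb 1_{(a,b)}|.$$
In particular $\sum_iw_i^\circ g_0(S_i)+\rho B_S(w^\circ)\le\sum_{i\ne j}c_{ij}\,\mathsf c(S_i,S_j)$. Since $\mathbb E(w_i^\circ\mid S_i)=\varphi(S_i)/n$,
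$$\mathbb E\|w^\circ\|_2^2\le\frac{\mathbb E\varphi^2}n+\frac{4\,\mathbb E\varpi^2}{n(n-1)}.$$

Let $Z_n=h^{-2}\{R(w^\circ;g_0)-\bar\Delta\}$. By (10) and Proposition 1, $Z_n\ge0$. Lemma 2 gives
$$\mathbb EZ_n\le C^*+2\varepsilon+O\big(\{n^2h^{4d+3}\}^{-1/2}\big)+o(1). \tag{18}$$
It also gives $B_S(w^\circ)=O_P(1)$, so $w^\circ$ is feasible with probability tending to one. For every feasible $w$, (3) yields
$$|R(w;\widetilde g)-R(w;g_0)|\le\mathrm{Lip}(\widetilde g-g_0)\log n=o_P(h^2).$$
Hence $\mu_n:=R(\widehat w;g_0)-\bar\Delta\le\{Z_n+o_P(1)\}h^2$. Moreover,
$$\widehat U_n-\bar\Delta=\mu_n+\sum_i\widehat w_i\epsilon_i,\qquad z\sigma\|\widehat w\|_2\le\mu_n,$$
where the inequality follows from (10). Thus $\widehat U_n-\bar\Delta=O_P(h^2)$, which settles the case $d\ge4$.

For $d\le3$, we have $h=n^{-1/(d+5)}$ and $n^2h^{4d+3}\to\infty$. By (10) and the Cauchy–Schwarz inequality, $R(w;g_0)\ge\Delta(m)$ whenever $(m,\eta)\in\Theta$ and $\|q\|_n\le z\sigma$. Lemma 1 therefore gives $Z_n\ge C^*-o_P(1)$. Together with $Z_n\ge0$ and (18), this implies $\limsup_n\mathbb E(Z_n-C^*)_+\le2\varepsilon$.

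Since $\mu_n$ does not depend on $\varepsilon$, we conclude that $\mu_n\le\{C^*+o_P(1)\}h^2$. Now (17) gives the upper limit $C^*$, and Theorem 1(a) gives the lower limit. ∎

*Proof of Theorem 2(b).* Let $h=n^{-1/(d+5)}$. For $\phi$ with $\int\phi\,d\mathrm P_S=0$, define $B_T(\phi)$ and $B_S(\phi)$ by replacing the weighted sums with integrals against $\phi\,d\mathrm P_S$. Put
$$\nu(\phi)=\Big(\frac1n\int\phi^2d\mathrm P_S\Big)^{1/2},\qquad R_0(\phi;g)=\int\phi g\,d\mathrm P_S+MB_T(\phi)+\rho B_S(\phi).$$
As in (10), $R_0(\phi;g)\ge\Delta(m)$ on $\Theta$.

Choose $\widehat\phi$ to minimize $R_0(\phi;\widetilde g)+z\sigma\nu(\phi)$ to within $1/n$, subject to $B_S(\phi)\le\log n$ and $\|\phi\|_\infty\le h^{-(d+2)}$. Choosing from a countable $L^2$-dense subset makes $\widehat\phi$ measurable. With $w_i=\widehat\phi(S_i)/n$ and $\widehat\nu=\nu(\widehat\phi)$, set
$$\check U_n=R_0(\widehat\phi;\widetilde g)+\sum_iw_i\{Y_i-\widetilde g(S_i)\}+z\sigma\|w\|_2+\frac{\widehat\nu}{\log n}.$$
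Then
$$\check U_n=R_0(\widehat\phi;g)+\sum_iw_i\epsilon_i+z\sigma\|w\|_2+\frac{\widehat\nu}{\log n}+\zeta_n.$$
Given the pilot, $\zeta_n$ is centered with variance at most $\|\widetilde g-g\|_\infty^2\widehat\nu^2$. By (3), $|\zeta_n|\le\widehat\nu/\log n$ with probability tending to one, uniformly over $\Theta$. This proves marginal honesty.

At a truth satisfying A2, the function $\varphi$ of Lemma 2 is feasible for large $n$. Parts 1 and 2 of that lemma and (3) give
$$R_0(\widehat\phi;g_0)+z\sigma\widehat\nu\le\bar\Delta+\{C^*+o_P(1)\}h^2.$$
Since $R_0(\widehat\phi;g_0)\ge\bar\Delta$, we have $\widehat\nu=O_P(h^2)$. Given the pilot, $\|w\|_2^2$ has mean $\widehat\nu^2$ and variance at most $h^6\widehat\nu^2$, because $|w_i|\le h^3$. So $\|w\|_2=\widehat\nu+O_P(h^3)$. The claim follows from (17) and Theorem 1(a). ∎

### A.6 Proof of Theorem 3

Let $\Psi(s)=g_0(s)-g_0(s_0)+M|f(s)-t_0|$. In the chart at $s_0=(t_0,y_0)$, with $x=y-y_0$,
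$$\Psi=M|t-t_0|+\partial_tg_0(s_0)(t-t_0)+\tfrac12x^\top H_1x+o(|t-t_0|+|x|^2).$$
For large $M$, this expansion and compactness show that $\Psi>0$ except at $s_0$. Integrating first over $t$ and then over $x$ gives $\mathrm P\{\Psi(S)\le r\}\sim c_1r^{(d+1)/2}$ as $r\downarrow0$.

For $K\ge0$, put $\delta=Kn^{-2/(d+5)}$ and $q=(\delta-\Psi)_+$. Then
$$\mathbb E\|q\|_n^2=2n\int_0^\delta(\delta-r)\,\mathrm P(\Psi\le r)\,dr\to z^2\sigma^2(K/C_1^*)^{(d+5)/2}. \tag{19}$$
Since $\|q\|_\infty\to0$, the variable $\|q\|_n^2$ has the same limit in probability.

**Lower bound and sharpness.** Let $\lambda_1=\rho_1-\|\eta_0\|_\infty$. For $\lambda\in[0,\lambda_1]$, define
$$m(t)=\max\{m_0(t)-\lambda,\ \bar m(t_0)+\delta-M|t-t_0|\},\qquad\eta=\max\{g_0-m\circ f,\ -\rho_1\}.$$
Then $\mathrm{Lip}(m)\le M$, $\|\eta\|_\infty\le\rho_1$, $m(t_0)\ge\bar m(t_0)+\delta$, and $m\circ f+\eta-g_0=q$.

At $\lambda=0$ we have $\eta\le\eta_0$, so $\mathbb E\eta\le0$. At $\lambda=\lambda_1$ and $\delta\le1$, we have $\mathbb E\eta\ge\lambda_1-2\rho_1\mathrm P(|T-t_0|\le C/M)$, which is positive for large $M$. By continuity, some $\lambda$ gives $(m,\eta)\in\Theta_1$.

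Taking $K=0$ proves sharpness. Taking $K<C_1^*$ and using (19), (6) and Jensen's inequality proves the lower bound.

**Upper bound.** On $\Theta_1$, we have $m(t_0)\le g(S_i)+M|T_i-t_0|+\rho_1$ for every $i$. Therefore
$$\sum_iw_i\{Y_i+M|T_i-t_0|\}+\rho_1+z\sigma\|w\|_2$$
is conditionally honest for any probability vector $w$ on the second subsample that is chosen from the design and the pilot. Let $\widehat w$ minimize this expression with $\widetilde g(S_i)$ in place of $Y_i$.

At the truth, the conditional mean excess over $\bar m(t_0)$ is $\sum_iw_i\Psi(S_i)+z\sigma\|w\|_2$. For $w_i\propto q(S_i)$, it equals
$$\delta-\frac{\|q\|_n(\|q\|_n-z\sigma)}{\sum_iq(S_i)}.$$
If $K>C_1^*$, then (19) shows that this is at most $\delta$ with probability tending to one. By (3), the mean excess of $\widehat w$ is at most $\{C_1^*+o_P(1)\}n^{-2/(d+5)}$. Since $\Psi\ge0$, the same bound holds for $z\sigma\|\widehat w\|_2$. Now (17) completes the proof. ∎
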